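# A Compressed Exponentiated Gradient Algorithm: Subexponential Time with a Nearly Linear Number of Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction with a linear combination of all $2^N$ multilinear monomials in $N$ input variables. The exponentiated gradient algorithm EG$^\pm$ learns in $O(N)$ trials but maintains $2^N$ weights. Gradient descent can use a kernel but needs on the order of $2^N$ trials. We give an algorithm that avoids both costs. For every $\delta>0$ and every fixed accuracy, it learns in $O(N)$ trials and takes time $O(2^{\delta N})$. With $N^{1+o(1)}$ trials the time is $2^{O(N/\log\log N)}$. This matches the order of the known trade-off for noisy parities on uniformly random instances, although our bounds hold for every trial sequence. Similar bounds hold for two-layer networks with small integer hidden weights.

## 1. INTRODUCTION

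In trial $t$ of on-line prediction, an algorithm $A$ sees an instance $\mathbf x_t$, predicts $\hat y_t$, and is then told the outcome $y_t$. Its total loss on a sequence $S$ of $\ell$ trials is $\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2$. We fix $2^n$ basis functions $B_s$, write $B(\mathbf x)$ for the vector of their values, and compare the algorithm with the predictors $\mathbf x\mapsto\mathbf u\cdot B(\mathbf x)$. The standard example has $n=N$, with the monomials $B_s(\mathbf x)=\prod_{i:s_i=1}x_i$ on $[-1,1]^N$.

Let the outcomes lie in $[-1,1]$, and let $U\ge1$ and $0<\alpha\le1/2$. We seek bounds of the form

$$\mathrm{Loss}(A,S)\le \mathrm{Loss}(\mathbf u,S)+\alpha(\ell+T)\qquad\text{for all }\|\mathbf u\|_1\le U. \tag{1.1}$$

We call $T$ the *horizon*. Once $\ell\ge T$, the additional loss per trial is at most $2\alpha$.

Kivinen and Warmuth (1997) proposed such expanded instances as a main application of EG$^\pm$. Their bounds give it the horizon $O(nU^2/\alpha^2)$, logarithmic in the number of basis functions. In their Section 9.6 they also identified the difficulty. Gradient descent can be run on the monomials through a kernel, but may need as many trials as there are monomials. For EG$^\pm$ they had no method of avoiding one operation per monomial. Either way, learning takes time $\Omega(2^N)$.

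We show that a horizon linear in $n$ is compatible with an arbitrarily small exponent in the running time. Our algorithm applies to *harmonic expansions*, defined in Section 2. The monomials form a special kind of harmonic expansion, which we call *binary*. The algorithm is randomized, and achieves (1.1) with high probability against an adaptive adversary. The table shows three points of the trade-off, omitting a factor polylogarithmic in $\ell$ and in the inverse failure probability.

| Range of $U/\alpha$ | Horizon $T$ | Time per trial, binary case | Time per trial, general case |
|---|---|---|---|
| arbitrary | $n(U/\alpha)^{C}$ | $2^{\delta n}(U/\alpha)^{C}$ | $2^{\delta n}(U/\alpha)^{C}$ |
| $(\log n)^{O(1)}$ | $n^{1+o(1)}$ | $2^{O(n/\log\log n)}$ | $2^{O(n/\log\log\log n)}$ |
| at most $2^{n^{\lambda/4}}$ | $2^{O(n^{\lambda})}$ | $2^{O(n/\log n)}$ | $2^{O(n/\log\log n)}$ |

Here $\delta,\lambda\in(0,1)$ are arbitrary constants, and $C$ depends only on $\delta$.

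The general case covers two-layer networks of any width with monotone bounded activations and hidden weights of a fixed number of bits. In particular, depth-two majority circuits of polynomial size can be learned with a polynomial mistake bound in time $O(2^{\delta N})$ per trial.

Earlier work on fast multiplicative updates relies on structure that is absent here. The path kernels of Takimoto and Warmuth (2003) need update factors that split into products. Klivans and Servedio (2006) trade mistakes against time through low-degree representations, which long monomials on $\{-1,1\}^N$ do not have. Khardon *et al.* (2005) proved that simulating Winnow on all monotone conjunctions is #P-hard.

The closest algorithms come from the study of noisy parities. For uniformly random instances and independent noise, Blum *et al.* (2003) use $2^{O(N/\log N)}$ time and examples. Lyubashevsky (2005) reduced the number of examples to $N^{1+\lambda}$, at the cost of time $2^{O(N/\log\log N)}$. Kopparty and Saraf (2013) allowed adversarial noise with uniform instances. Kalai *et al.* (2008) allowed an arbitrary distribution, using $2^{O(N/\log N)}$ examples.

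More recently, Kothari *et al.* (2026) refuted linear systems with arbitrary left-hand sides and random right-hand sides in subexponential time. Refutation leads to batch learning (Kothari and Livni, 2018), but it works on a list of instances given in advance. Subexponential batch learners for functions of halfspaces appear in Alman *et al.* (2026) and in the preprint arXiv:2612.42369, which also uses expansions into phases.

Efficient batch learners cannot in general be converted into on-line ones (Blum, 1994). Moreover, Lyubashevsky's argument needs sums of a few instances to be nearly uniform, which an adversary can prevent. We know of no earlier algorithm for the monomials that attains (1.1) on arbitrary sequences with a polynomial horizon in time $2^{o(N)}$.

Our method stores the weights through their Fourier transform, as a list of signed particles. Each update creates new particles, and we cancel them against old ones wherever the two groups look alike to the basis functions. The places where this is possible are found by a batch learner, which is trained on the particles themselves. Its large demand for examples therefore costs time but no trials.

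The result has two limitations. Our horizon depends on $U/\alpha$ through a larger power than that of EG$^\pm$. Also, the predictions are not those of EG$^\pm$, and need not come from a weight vector of small norm.

Section 2 fixes notation and Section 3 states the algorithm. Section 4 motivates the update and constructs its subroutines. The loss bounds are proved in Section 5 and applied in Section 6.

## 2. PRELIMINARIES

We write $\log$ for the binary logarithm and $\mathbf T=\mathbf R/\mathbf Z$ for the circle.

A family $(B_s)_{s\in\{0,1\}^n}$ is a *harmonic expansion* if with every instance $\mathbf x$ there is associated a probability distribution on $\mathbf T^n$ such that, for $v$ drawn from it,

$$B_s(\mathbf x)=\mathrm E\cos(2\pi s\cdot v)\qquad\text{for all }s.$$

The expansion is *binary* if $v$ always lies in $\{0,\frac12\}^n$. To obtain the monomials, choose the coordinates independently, with $v_i=\frac12$ with probability $(1-x_i)/2$ and $v_i=0$ otherwise.

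Appending a coordinate that always equals $\frac12$ closes the family under negation. We assume this has been done. Then $\mathbf u\cdot B/U$ is a convex combination of basis functions whenever $\|\mathbf u\|_1\le U$.

Running times count elementary operations on real numbers and random draws, including draws of $v$. We also use the absolute loss, $\mathrm{Loss}_{\rm abs}(A,S)=\sum_t|y_t-\hat y_t|$.

The algorithm works with a finite grid $G=(\frac1m\mathbf Z/\mathbf Z)^n$ and the set of *particles* $\Omega=G\times\{0,\dots,k\}$. The particle $(v,j)$ has *position* $v$ and *level* $j$. A subset $C\subseteq G$ is identified with the set of particles whose positions lie in it. For real functions $\phi,\phi'$ on $\Omega$, we write

$$\phi(C)=\sum_{p\in C}\phi(p),\qquad \langle\phi,\phi'\rangle=\sum_p\phi(p)\phi'(p),\qquad \hat\phi(s)=\sum_{v,j}\phi(v,j)\cos(2\pi s\cdot v).$$

Functions are stored as lists of their nonzero values. A function on $G$ is regarded as living at level 0.

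For a probability distribution $\kappa$ on $G$, the *shift* $\mathsf S_\kappa\phi$ vanishes at level 0 and is otherwise given by

$$(\mathsf S_\kappa\phi)(v,j)=\sum_{v'}\kappa(v')\,\phi(v-v',j-1).$$

If $\kappa(v)=\kappa(-v)$ for all $v$ and $\phi$ vanishes at level $k$, then

$$\widehat{\mathsf S_\kappa\phi}(s)=\hat\kappa(s)\hat\phi(s). \tag{2.1}$$

The operator $\mathsf P$ sets all values at level $k$ to zero.

Let $\mu\ge0$, and let $f$ vanish wherever $\mu$ does. The *energy* of the pair is

$$\mathcal E(\mu,f)=\sum_p \frac{f(p)^2}{\mu(p)},$$

where $0/0=0$, as everywhere below. The energy is convex and homogeneous of degree one in $(\mu,f)$, and hence subadditive. The Cauchy–Schwarz inequality gives

$$\|f\|_1^2\le\|\mu\|_1\,\mathcal E(\mu,f),\qquad \sum_C\frac{f(C)^2}{\mu(C)}\le\mathcal E(\mu,f), \tag{2.2}$$

where $C$ runs over the cells of any partition of $G$.

Finally, a partition of $G$ is *$\zeta$-regular* for $\phi_1,\dots,\phi_4$ if there are numbers $\psi_C(s)\in[-1,1]$ such that

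$$\sum_C\bigl|\widehat{1_C\phi_i}(s)-\phi_i(C)\psi_C(s)\bigr|\le\zeta\qquad\text{for all } i \text{ and } s. \tag{2.3}$$

Thus, within a cell, the four functions have nearly proportional transforms. The algorithm never computes the numbers $\psi_C(s)$.

## 3. THE MAIN ALGORITHM

Figure 1 gives the *compressed exponentiated gradient algorithm*, CEG. An integer $a\ge2$ controls the trade-off between time and horizon, and $\varepsilon\in(0,\frac12]$ controls the accuracy. From these we define

$$\Lambda=\varepsilon^{-(a+6)4^a},\qquad T=\Bigl\lceil \frac{n\Lambda}{\varepsilon^2}\Bigr\rceil,\qquad k=3+\Bigl\lceil\frac{n}{4^a\log(1/\varepsilon)}\Bigr\rceil,$$

$$Z_0=\Bigl(\frac{eT}{k\Lambda}\Bigr)^k,\quad Z=4Z_0,\quad \omega=\tfrac12e^{-n/4^a},\quad \zeta=\Bigl(\frac{\omega}{8T}\Bigr)^2,\quad \xi=\frac{\zeta}{6T}.$$

The grid has $m=2$ in the binary case and $m=8nT$ otherwise. The sample sizes $q$ and $L$ are fixed in Subsection 4.4.

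The start distribution $\rho$ is uniform on those points of $G$ whose coordinates are all within $\Delta=2^{-a-3}$ of zero. Each coordinate has $2\lfloor m\Delta\rfloor+1\ge m\Delta$ possible values. Hence

$$|G|\max_v\rho(v)\le2^{(a+3)n},\qquad \hat\rho(s)\ge\cos(2\pi\Delta)^n\ge2\omega. \tag{3.1}$$

---

**Algorithm CEG**

**Parameters:** $a$ and $\varepsilon$ as above; a learning rate $\eta=c/\Lambda$ with $0<c\le\frac14$; a confidence parameter $0<\beta\le\frac12$; and bounds $0<Y\le U$.

**Initialization:** At the start, and again after every $T$ trials, draw $L$ independent points from $\rho$. Let $\tilde\rho$ be their empirical distribution, and set $\mu=f=\tilde\rho$.

**Prediction:** Given $\mathbf x_t$:

1. Draw $q$ independent points from the distribution associated with $\mathbf x_t$, and round them to the nearest points of $G$. Let $\kappa$ be the empirical distribution of these points and their negatives. Put $\nu=\mathsf S_\kappa\mu/\Lambda$ and $g=\mathsf S_\kappa f$.
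2. Use Lemma 4.2 to find a $\zeta$-regular partition for $\mu,\nu,f,g$. For each cell put $M_C=\max\{\mu(C),\nu(C)\}$.
3. Compute
$$z_t=\sum_C\frac{f(C)\,g(C)}{M_C},$$
and predict with the point $\hat y_t$ of $[-Y,Y]$ nearest to $Uz_t$.

**Update:** Given $y_t\in[-Y,Y]$, put $r_t=(y_t-\hat y_t)/(2U)$. For the absolute loss, put $r_t=\mathrm{sign}(y_t-\hat y_t)$ instead, with $\mathrm{sign}(0)=0$.

4. Let $D$ be the union of the cells with $\nu(C)>\mu(C)$. Put
$$\mu'=1_{D^c}\,\mu+1_D\,\nu,\qquad f'=\sum_C\frac{f(C)+\eta r_tg(C)}{M_C}\,1_C\,\mu'.$$
5. Resample $(\mathsf P\mu',\mathsf Pf')$ to a pair $(\mu'',f'')$ with at most $L$ particles, as in Subsection 4.4.
6. With $E_t=1+2\eta r_tz_t+\eta^2r_t^2\Lambda$, set
$$\mu\leftarrow\mu''+\tilde\rho/T,\qquad f\leftarrow\frac{f''+\tilde\rho/T}{\sqrt{E_t+2/T}}.$$

FIG. 1. The compressed exponentiated gradient algorithm.

---

The trials between two initializations form a *phase*. If $\mathcal E(\mu,f)$ ever exceeds 1, the algorithm predicts 0 for the rest of the phase. We shall see that this happens only when a random step has failed.

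Put

$$\Theta=\begin{cases}2^{n/a}\,T^{2^a}\log(2/\beta)&\text{in the binary case,}\\ 2^{n/\log a}\,T^{2^a}\log(2/\beta)&\text{in the general case.}\end{cases}$$

We call a quantity *moderate* if it is at most $\Theta^{O(1)}$, with an absolute constant in the exponent. The following estimates are checked in the Appendix.

LEMMA 3.1. *The parameters satisfy*

(i) $Z_0\ge2$ *and* $\sum_{i\le k}\binom Ti\Lambda^{-i}\le Z_0$;

(ii) $2^{(a+3)n}\Lambda^{-k}\le\zeta/4$;

(iii) $\Lambda\,\bigl(2+\ln(\sqrt Z/\omega)\bigr)\le4\varepsilon T$;

(iv) $(Z/\zeta)^{2^a}$ *is moderate.*

## 4. DERIVATION OF THE UPDATE

### 4.1. Basic Method

This subsection is motivation only. We begin with the multiplicative update

$$w(s)\leftarrow w(s)\,(1+\eta r_tB_s(\mathbf x_t)),$$

the approximated unnormalized EG update of Kivinen and Warmuth (1997, Section 4.4). If $w=\hat f$, then by (2.1) the update amounts to $f\leftarrow f+\eta r_tg$. The energy of $f+\eta r_tg$ is quadratic in $r_t$, and we predict with half the coefficient of $\eta r_t$. A good basis function forces its weight, and therefore the energy, to grow. If the quadratic term is small, this growth must come from the linear term, so the predictions must correlate with the $r_t$.

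To keep the quadratic term small, the reference measure $\mu$ must be at least $\mathsf S_\kappa\mu/\Lambda$. We could add these two measures, but then the mass would grow too fast. Instead we take their maximum. A particle that has been shifted $j$ times then has mass at most $\Lambda^{-j}\max\rho$, however many ways there are to reach it. Since $G$ has limited room, almost no mass reaches level $k$. This holds for every sequence of instances, and replaces the uniformity assumption in Lyubashevsky's argument.

A pointwise maximum cannot be computed from a sample, since two short lists of particles will rarely meet. Step 4 therefore takes the maximum cell by cell. Regularity ensures that the weights hardly change. On the other hand, the partitions have descriptions much shorter than the lists. They cannot exploit the accidental disjointness of two samples, and so the bound on level $k$ survives.

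Adding $\tilde\rho/T$ in Step 6 absorbs the approximation errors. This resembles the share update of Herbster and Warmuth (1998).

### 4.2. A Weak Learner

The next lemma adapts known techniques. The elimination is that of Blum *et al.* (2003), analyzed for arbitrary distributions as in Kalai *et al.* (2008). The use of varying precision on the circle follows Kirchner and Fouque (2015). Put

$$\tau=\frac{\zeta}{12Z},\qquad\gamma=\tfrac18\tau^{2^a}e^{-n/a}.$$

By Lemma 3.1(iv), $1/\gamma$ is moderate.

LEMMA 4.1. *There is a class $\mathcal H$ of functions from $G$ to $[-1,1]\cap\gamma\mathbf Z$, with $\log|\mathcal H|$ moderate, and a randomized procedure with the following properties. Its input is a probability distribution $\pi$ on $\Omega$ with labels $\phi(p)\in[-1,1]$, given as a list. It returns either nothing or some $h\in\mathcal H$ with $|\mathrm E_\pi\phi h|\ge\gamma$. If*

$$|\mathrm E_\pi\,\phi\cos(2\pi s\cdot v)|\ge\tau\quad\text{for some }s\in\{0,1\}^n,$$

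*it returns a function with probability at least $1-\beta'$. Its running time is polynomial in $\Theta$, the length of the list, and $\log(1/\beta')$.*

*Proof.* We divide the coordinates into blocks $I_1,\dots,I_a$ and define the $j$th *key* of a position.

In the binary case the blocks have size at most $\lceil n/a\rceil$, and the key is the restriction to $I_j$.

In the general case, divide the circle into $8a\,2^{a-j}$ equal arcs. The key lists the arcs containing the coordinates in $I_j$. Put $b_j=a-j+\log(8a)$ and

$$H=\sum_j1/b_j\ge\ln(1+a/\log(8a))=\Omega(\log a).$$

We can choose the blocks with $|I_j|\le\lceil n/(Hb_j)\rceil$. In both cases the number of possible $j$th keys is at most a moderate number $Q$.

An *example* $(v,\sigma)$ consists of the position of a particle $p$ drawn from $\pi$ and a random sign with mean $\phi(p)$. We build $a$ tables in order. Table $j$ assigns a pair $(v',\sigma')$ to every $j$th key. An example passes through the table by looking up its key and becoming $(v-v',\sigma\sigma')$.

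To build table $j$, draw $J=\lceil4Q\tau^{-2^a}\rceil$ fresh examples and pass them through tables $1,\dots,j-1$. For each key, store the first resulting example with that key. If there is none, store a point of $G$ that has this key and is zero outside $I_j$, together with an independent uniform sign.

Let $\chi(v)=e^{2\pi\mathrm i\,s\cdot v}$, with $s$ as in the hypothesis. For fixed tables, let $c_j$ be the mean of $\sigma\chi(v)$ for a fresh example that has passed through $j$ of them. Thus $|c_0|\ge\tau$.

Condition on the first $j-1$ tables. Let $p_e$ be the probability that an example arrives at table $j$ with key $e$, and let $m_e$ be the conditional mean of $\sigma\chi(v)$ given this key. Averaging over table $j$ gives

$$\mathrm E\,c_j=\sum_ep_e|m_e|^2\bigl(1-(1-p_e)^J\bigr)\ge|c_{j-1}|^2-Q/J.$$

Here we used Jensen's inequality and $p(1-p)^J\le1/J$.

Now average over all the tables. We have $\mathrm Ec_1\ge\tau^2-Q/J$ and $\mathrm Ec_{j+1}\ge(\mathrm Ec_j)^2-Q/J$. Since $\tau^{2^j}\le\frac14$ for $j\ge1$, induction gives $\mathrm Ec_j\ge\tau^{2^j}-2Q/J$. In particular,

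$$\mathrm Ec_a\ge\tfrac12\tau^{2^a}. \tag{4.1}$$

Let $(v^*,\sigma^*)$ be the result of passing $(v,1)$ through all the tables. In the binary case $v^*=0$. In the general case, table $j$ brings the coordinates in $I_j$ within $2^{j-a}/(8a)$ of zero, and each later table at most doubles this bound. In both cases, $|e^{2\pi\mathrm iv_i^*}-1|\le1/a$ for every $i$. For $I\subseteq\{1,\dots,n\}$, the function

$$h_I(v)=\sigma^*\,\mathrm{Re}\prod_{i\in I}a\,(e^{2\pi\mathrm iv^*_i}-1)$$

therefore takes values in $[-1,1]$. Expanding the product that defines $\chi$ gives

$$\sigma^*\,\mathrm{Re}\,\chi(v^*)=\sum_{I\subseteq\{i:s_i=1\}}a^{-|I|}h_I(v).$$

Draw $I$ with probability $a^{-|I|}(1+1/a)^{-n}$. By (4.1), the expectation of $|\mathrm E_\pi\phi h_I|$ over the tables and $I$ is at least $\frac12\tau^{2^a}e^{-n/a}=4\gamma$. Hence $|\mathrm E_\pi\phi h_I|\ge2\gamma$ with probability at least $2\gamma$.

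Obtain $h$ by rounding $h_I$ toward zero to a multiple of $\gamma$. This changes the correlation by at most $\gamma$. Repeat the construction $\lceil\gamma^{-1}\ln(1/\beta')\rceil$ times, compute each correlation exactly from the list, and return any $h$ that qualifies. A function $h$ is determined by the tables and $I$, which take $O(aQn\log m)$ bits. ∎

### 4.3. Regular Partitions

We turn the weak learner into a partition by an energy increment argument. The construction is of the kind used for boosting with branching programs (Mansour and McAllester, 2002) and for multicalibration (Hébert-Johnson *et al.*, 2018). For the use of such partitions as regularity lemmas, see Casacuberta *et al.* (2024).

LEMMA 4.2. *There is a randomized procedure that, given $\phi_1,\dots,\phi_4$ with $\sum_i\|\phi_i\|_1\le4Z$, returns a partition of $G$ that is $\zeta$-regular with probability at least $1-\beta$. Its running time is polynomial in $\Theta$ and the lengths of the lists. Every union of cells of every possible output belongs to a fixed family $\mathcal D$. This family does not depend on the lists or their lengths, and $\log|\mathcal D|$ is moderate.*

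*Proof.* Let $W=\sum_i\|\phi_i\|_1$, which we may assume positive. Put $\pi=\sum_i|\phi_i|/W$, and put $\Phi_i=\phi_i/(W\pi)$ on the support of $\pi$. The vector $\Phi=(\Phi_1,\dots,\Phi_4)$ has $L_1$ norm 1. The *index* of a partition is

$$\sum_C\pi(C)\,\|\mathrm E_\pi(\Phi\mid C)\|_2^2\in[0,1].$$

Start with the trivial partition. In each round, apply Lemma 4.1 to every cell $C$ and every $i$, with the distribution $\pi(\cdot\mid C)$ and the labels $(\Phi_i-\mathrm E_\pi(\Phi_i\mid C))/2$. Call a cell *active* if one of its four calls returns a function.

If the active cells have total probability at most $\tau$, stop. Take $\psi_C(s)=\mathrm E_\pi(\cos(2\pi s\cdot v)\mid C)$. The left-hand side of (2.3) is then

$$W\sum_C\pi(C)\,\bigl|\mathrm{Cov}_\pi(\Phi_i,\cos(2\pi s\cdot v)\mid C)\bigr|.$$

If no call has failed, the covariances have absolute value below $2\tau$ on inactive cells and at most 1 on active cells. The sum is therefore at most $3W\tau\le\zeta$.

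Otherwise, split each active cell by the values of one function $h$ returned for it. On that cell $|\mathrm{Cov}(\Phi_i,h)|\ge2\gamma$ and $\mathrm{Var}(h)\le1$, so $\mathrm{Var}(\mathrm E(\Phi_i\mid h))\ge4\gamma^2$. The index rises by at least $4\tau\gamma^2$.

Next, cover $[-1,1]^4$ by a grid of cubes of side $\gamma\sqrt\tau$, and merge the pieces whose means of $\Phi$ lie in the same cube. Attach pieces of probability zero to any cell. Merging lowers the index by at most $\tau\gamma^2/4$ for each of the four coordinates. The net gain is at least $3\tau\gamma^2$.

Thus the number of rounds is moderate, and so is the number of cells in each round. We choose $\beta'$ to be $\beta$ divided by the resulting bound on the number of calls. A round is described by at most one member of $\mathcal H$ per cell, together with a table sending each pair of a cell and a value of $h$ to a new cell. A union of final cells consequently has a description of moderate length. ∎

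### 4.4. Sampling

Step 4 applies to $\mu$ the linear operator

$$\mathsf A_{\kappa,D}\,\phi=1_{D^c}\,\mathsf P\phi+\Lambda^{-1}1_D\,\mathsf S_\kappa\mathsf P\phi .$$

We choose the samples to be accurate for every sequence of such operators that could occur later. Let $\mathcal K$ consist of all functions

$$K(p)=\langle\varphi,\ \mathsf A_{\kappa_i,D_i}\cdots\mathsf A_{\kappa_1,D_1}\delta_p\rangle .$$

Here $0\le i\le T$, the $\kappa$'s are possible results of Step 1, the $D$'s belong to $\mathcal D$, and $\delta_p$ is the unit mass at $p$. The function $\varphi$ is either the constant 1 or the indicator of level $k$.

Expand the product according to which factors use the shift. A term with $j$ shifts has mass at most $\Lambda^{-j}$, and it vanishes if $j>k$. By Lemma 3.1(i),

$$0\le K\le Z_0\qquad\text{for all }K\in\mathcal K. \tag{4.2}$$

Take $q=\lceil8T^2\ln(2^{n+1}/\beta)\rceil$. Then $\log|\mathcal K|=O(T(qn\log m+\log|\mathcal D|))$ is moderate. This bound does not involve $L$, so we may fix a moderate integer

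$$L\ge2Z^4\xi^{-2}\ln\bigl(2(|\mathcal K|+2^n+1)/\beta\bigr).$$

To *resample* a pair $(\mu^*,f^*)$, let $\pi$ be the probability distribution proportional to $\mu^*+(f^*)^2/\mu^*$. Draw $L$ independent particles from it. If $p$ is drawn $n_p$ times, multiply both $\mu^*(p)$ and $f^*(p)$ by $n_p/(L\pi(p))$. Call the result $(\mu'',f'')$. The zero pair is left unchanged.

LEMMA 4.3. *Each of the following holds with probability at least $1-\beta$, simultaneously for all $s$ and all $K\in\mathcal K$.*

(a) *In Step 1,* $|\hat\kappa(s)-B_s(\mathbf x_t)|\le1/T$.

(b) *At initialization,* $\hat{\tilde\rho}(s)\ge\omega$ *and* $\langle K,\tilde\rho\rangle\le\langle K,\rho\rangle+\xi$.

(c) *If $\|\mu^*\|_1+\mathcal E(\mu^*,f^*)\le Z$, then resampling gives*

$$|\hat f''(s)-\hat f^*(s)|\le\xi,\qquad\mathcal E(\mu'',f'')\le\mathcal E(\mu^*,f^*)+\xi,\qquad\langle K,\mu''\rangle\le\langle K,\mu^*\rangle+\xi .$$

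*Proof.* We use Hoeffding's inequality with a union bound. For (a), the sampling error is at most $1/(2T)$. Rounding occurs only in the general case, and changes each cosine by at most $\pi n/m\le1/(2T)$. For (b), use (3.1), (4.2), and $\xi\le\omega$.

For (c), the three resampled quantities are unbiased averages of $L$ independent values of

$$\frac{f^*(p)\cos(2\pi s\cdot v)}{\pi(p)},\qquad\frac{f^*(p)^2}{\mu^*(p)\pi(p)},\qquad\frac{K(p)\mu^*(p)}{\pi(p)}.$$

Both $\mu^*/\pi$ and $(f^*)^2/(\mu^*\pi)$ are at most $Z$, and so is their geometric mean $|f^*|/\pi$. All three variables are thus bounded by $Z^2$ in absolute value. ∎

## 5. WORST-CASE UPPER BOUNDS FOR THE TOTAL LOSS

We say that a random step *succeeds* if the corresponding conclusion of Lemma 4.2 or Lemma 4.3 holds. Within a phase we number the trials from 1. We write $(\mu_t,f_t)$ for the state before trial $t$, and $\mu'_t$ for the measure formed in Step 4 of that trial. The state always vanishes at level $k$.

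### 5.1. The Reference Measure

The first lemma is the main point of the analysis. It makes no assumption about how the instances or partitions depend on the particles.

LEMMA 5.1. *Suppose that the initialization and all resampling steps before trial $t\le T$ have succeeded. Then $\|\mu_t'\|_1\le2Z_0+1$, and the mass of $\mu'_t$ at level $k$ is at most $\zeta$.*

*Proof.* Let $\mathsf A_i$ be the operator used in trial $i$, so that $\mu'_i=\mathsf A_i\mu_i$. Fix one of the two choices of $\varphi$. For $i\le t$, put

$$K_i(p)=\langle\varphi,\mathsf A_t\cdots\mathsf A_i\delta_p\rangle,\qquad X=\max_{i\le t}\langle K_i,\rho\rangle .$$

The function $K_i$ depends on later trials. However, it belongs to $\mathcal K$, and the sampling guarantees cover all of $\mathcal K$. Since $\mathsf A_{i+1}\mathsf P=\mathsf A_{i+1}$, for $i<t$ we obtain

$$\langle K_{i+1},\mu_{i+1}\rangle\le\langle K_{i+1},\mathsf P\mu_i'\rangle+\xi+\frac{X+\xi}T=\langle K_i,\mu_i\rangle+\xi+\frac{X+\xi}T .$$

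Also $\langle K_1,\mu_1\rangle\le X+\xi$. Summing gives

$$\langle\varphi,\mu'_t\rangle=\langle K_t,\mu_t\rangle\le2X+(T+2)\xi\le2X+\zeta/2. \tag{5.1}$$

For $\varphi=1$ we have $X\le Z_0$ by (4.2), which proves the first claim.

For the second claim, consider the property

$$0\le\phi(v,j)\le\Lambda^{-j}\max\rho\qquad\text{for all }(v,j).$$

It holds for $\rho$, and every operator $\mathsf A_{\kappa,D}$ preserves it. Indeed, the new value at $(v,j)$ is either zero, or the old value, or $\Lambda^{-1}$ times an average of old values at level $j-1$. When $\varphi$ is the indicator of level $k$, (3.1) and Lemma 3.1(ii) therefore give

$$X\le|G|\Lambda^{-k}\max\rho\le\zeta/4 .$$

Substitution in (5.1) finishes the proof. ∎

### 5.2. A Single Trial

We next show that the implicit weights $w_t(s)=\hat f_t(s)$ dominate a normalized multiplicative update.

LEMMA 5.2. *Suppose that all random steps before trial $t$ have succeeded, and that*

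$$\mathcal E(\mu_t,f_t)\le1,\qquad\|\mu_t\|_1\le Z. \tag{5.2}$$

*Let $|r_t|\le1$. Then the hypotheses of Lemmas 4.2 and 4.3(c) hold in trial $t$. If the random steps of this trial also succeed, then (5.2) holds for $t+1$, and for every $s$,*

$$w_{t+1}(s)\ge\frac{1+\eta r_t\hat\kappa_t(s)}{\sqrt{E_t+2/T}}\;w_t(s). \tag{5.3}$$

*Proof.* We omit the subscript $t$. By (2.2), each of $\mu,\nu,f,g$ has $L_1$ norm at most $Z$, so Lemma 4.2 applies.

Convexity gives $\mathcal E(\mathsf S_\kappa\mu,\mathsf S_\kappa f)\le1$, and hence $\mathcal E(\nu,g)\le\Lambda$. Since $M_C$ is at least both $\mu(C)$ and $\nu(C)$, (2.2) yields

$$\sum_C\frac{f(C)^2}{M_C}\le1,\qquad\sum_C\frac{g(C)^2}{M_C}\le\Lambda .$$

Thus $|z|\le\sqrt\Lambda$, and $\eta\le1/(4\Lambda)$ gives $\frac12\le E\le2$.

Put $\phi=f+\eta rg$. Since $\mu'(C)=M_C$,

$$\mathcal E(\mu',f')=\sum_C\frac{\phi(C)^2}{M_C}\le E\le2. \tag{5.4}$$

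By Lemma 5.1, $\|\mu'\|_1+\mathcal E(\mu',f')\le2Z_0+3\le Z$. Applying $\mathsf P$ can only decrease both terms, so Lemma 4.3(c) applies.

Assume now that the random steps succeed. The new mass is at most $2Z_0+1+\xi+1/T\le Z$. By subadditivity,

$$\mathcal E(\mu''+\tilde\rho/T,\ f''+\tilde\rho/T)\le E+\xi+1/T\le E+2/T .$$

The division in Step 6 therefore restores (5.2).

It remains to follow the weights. By (2.1), $\hat\phi(s)=(1+\eta r\hat\kappa(s))\,w(s)$. Regularity for $f$ and $g$ gives

$$\Bigl|\hat\phi(s)-\sum_C\phi(C)\psi_C(s)\Bigr|\le2\zeta .$$

Put $e_C=\widehat{1_C\mu'}(s)-M_C\psi_C(s)$. On each cell $\mu'$ equals $\mu$ or $\nu$, so regularity gives $\sum_C|e_C|\le2\zeta$. Also $|e_C|\le2M_C$. Cells with $M_C=0$ have $\phi(C)=0$. By the definition of $f'$ and (5.4),

$$\Bigl|\hat f'(s)-\sum_C\phi(C)\psi_C(s)\Bigr|=\Bigl|\sum_C\frac{\phi(C)e_C}{M_C}\Bigr|\le\sqrt2\,\Bigl(\sum_C\frac{e_C^2}{M_C}\Bigr)^{1/2}\le\sqrt{8\zeta}.$$

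Hence $|\hat f'(s)-\hat\phi(s)|\le5\sqrt\zeta$.

By Lemma 5.1, (2.2), and (5.4), the part of $f'$ at level $k$ has $L_1$ norm at most $\sqrt{2\zeta}$. Resampling adds an error of at most $\xi\le\sqrt\zeta$. Altogether,

$$\hat f''(s)\ge\hat\phi(s)-8\sqrt\zeta=\hat\phi(s)-\omega/T .$$

The term $\tilde\rho/T$ adds at least $\omega/T$ to the transform, and (5.3) follows. ∎

### 5.3. The Total Loss

LEMMA 5.3. *With probability at least $1-4\ell\beta$, all random steps in the first $\ell$ trials succeed. This holds even if the instances and the numbers $r_t\in[-1,1]$ depend on all earlier random choices. On this event, every phase or initial part of a phase satisfies, for all $s$,*

$$\sum_tr_t\,(B_s(\mathbf x_t)-z_t)\le\frac{4\varepsilon T}c+c\sum_tr_t^2. \tag{5.5}$$

*Proof.* The initial state has mass and energy 1, so it satisfies (5.2). By Lemma 5.2, as long as no step has failed, the next step fails with conditional probability at most $\beta$. There are at most four random steps per trial, counting initialization. This proves the first claim.

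Suppose that all steps succeed. We have $w_1(s)\ge\omega$. By (5.3) the weights remain positive, and by (2.2) and (5.2) they never exceed $\sqrt Z$. Take logarithms in (5.3) and sum. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\ln(1+x)\le x$, we get

$$\sum_t\Bigl(\eta r_t\hat\kappa_t(s)-\eta^2r_t^2-\eta r_tz_t-\tfrac12\eta^2r_t^2\Lambda-\frac1T\Bigr)\le\ln\frac{\sqrt Z}\omega .$$

There are at most $T$ terms. Replacing $\hat\kappa_t(s)$ by $B_s(\mathbf x_t)$ changes the sum by at most $\eta\le1$. Since $1+\Lambda/2\le\Lambda$, it follows that

$$\sum_tr_t(B_s(\mathbf x_t)-z_t)\le\frac{2+\ln(\sqrt Z/\omega)}\eta+\eta\Lambda\sum_tr_t^2 .$$

Now substitute $\eta=c/\Lambda$ and apply Lemma 3.1(iii). ∎

THEOREM 5.4. *Let $B$ be a harmonic expansion, and let $S$ be a possibly adaptive sequence of $\ell$ trials with outcomes in $[-Y,Y]$. With probability at least $1-4\ell\beta$, for all $\mathbf u$ with $\|\mathbf u\|_1\le U$,*

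$$\mathrm{Loss}(\mathrm{CEG},S)\le(1+2c)\,\mathrm{Loss}(\mathbf u,S)+\frac{22\,U^2\varepsilon(\ell+T)}c. \tag{5.6}$$

*With the same probability, the version for the absolute loss satisfies*

$$\mathrm{Loss}_{\rm abs}(\mathrm{CEG},S)\le\mathrm{Loss}_{\rm abs}(\mathbf u,S)+Uc\ell+\frac{4U\varepsilon(\ell+T)}c. \tag{5.7}$$

*Here $T\le n\,\varepsilon^{-(a+7)4^a}$. The time per trial is*

$$2^{O(n/a)}\;T^{O(2^a)}\,(\log(2/\beta))^{O(1)}$$

*in the binary case. In the general case, $n/a$ is replaced by $n/\log a$.*

*Proof.* Write $F_t=\mathbf u\cdot B(\mathbf x_t)$. If $Uz_t>Y$, then $\hat y_t=Y$ and $r_t\le0$. If $Uz_t<-Y$, then $\hat y_t=-Y$ and $r_t\ge0$. In every case, $r_t\hat y_t\ge r_tUz_t$.

Take the convex combination of the inequalities (5.5) that corresponds to $\mathbf u/U$, and sum over the $\lceil\ell/T\rceil$ phases. This gives

$$\sum_{t=1}^\ell r_t(F_t-\hat y_t)\le U\Bigl(\frac{4\varepsilon(\ell+T)}c+c\sum_{t=1}^\ell r_t^2\Bigr).$$

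For the absolute loss, $|y_t-\hat y_t|-|y_t-F_t|\le r_t(F_t-\hat y_t)$, which proves (5.7).

For the square loss, $(y_t-\hat y_t)^2-(y_t-F_t)^2\le4Ur_t(F_t-\hat y_t)$ and $4U^2r_t^2=(y_t-\hat y_t)^2$. Hence

$$(1-c)\,\mathrm{Loss}(\mathrm{CEG},S)\le\mathrm{Loss}(\mathbf u,S)+16U^2\varepsilon(\ell+T)/c .$$

Since $c\le\frac14$, this implies (5.6).

The state has at most $2L$ particles, and its shift has at most $4qL$. All lists thus have moderate length, and by Lemma 4.2 the running time is moderate. ∎

COROLLARY 5.5. *Let $Y=1\le U$ and $0<\alpha\le\frac12$. For either loss function and every $a\ge2$, CEG can be tuned to satisfy (1.1), with probability at least $1-4\ell\beta$, with*

$$T=n\,(U/\alpha)^{O(a4^a)}$$

*and the running time of Theorem 5.4. In particular, all entries of the table in Section 1 are attained.*

*Proof.* Take $c=\alpha/(16U)$ and $\varepsilon=\alpha^2/(704U^3)$. For the square loss we may assume $\mathrm{Loss}(\mathbf u,S)\le4\ell$, since the algorithm never loses more than this. Substitution in (5.6) or (5.7) gives (1.1).

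For the first row of the table, let $a$ be a sufficiently large constant. The factor $n^{O(2^a)}$ is then absorbed in the stated time.

For the second row, take $a=\lfloor\frac13\log\log n\rfloor$. Then $a4^a\log(U/\alpha)=o(\log n)$, and $T^{2^a}$ is quasipolynomial.

For the third row, take $a=\lfloor\frac\lambda4\log n\rfloor$. Then $\log T=O(n^{3\lambda/4}\log n)$ and $2^a\log T=o(n/\log n)$. ∎

The linear dependence of the horizon on the dimension is necessary. For $t\le N$, let $\mathbf x_t$ have $-1$ in coordinate $t$ and $1$ elsewhere, and let the outcomes be independent uniform signs. Some monomial has loss zero. Any algorithm has loss at least $N/2$ with probability at least $\frac12$. For $\alpha\le\frac14$, a bound (1.1) that holds with probability above $\frac12$ thus requires $T\ge N$.

## 6. APPLICATIONS

### 6.1. Mistake Bounds

When the outcomes are signs separated by a margin, the term proportional to $\ell$ disappears.

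THEOREM 6.1. *For every $\delta>0$ there is a constant $C$ with the following property. Let $B$ be a harmonic expansion and $U\ge2$. Suppose that $y_t\in\{-1,1\}$ and $y_t\,\mathbf u\cdot B(\mathbf x_t)\ge1$ for all $t$, where $\|\mathbf u\|_1\le U$. There is an algorithm that, with probability at least $1-4\ell\beta$, makes at most $nU^C$ mistakes in $\ell$ trials. Its time per trial is $2^{\delta n}U^C(\log(2/\beta))^{O(1)}$.*

*Proof.* Run one phase with $c=1/(4U)$, $\varepsilon=1/(32U^2)$, and a sufficiently large constant $a$. Predict $1$ if $z_t\ge0$, and $-1$ otherwise. After a mistake, update with $r_t=y_t$. After a correct prediction, leave the state unchanged and do not count the trial toward the phase.

As in Lemma 5.3, all random steps succeed with probability at least $1-4\ell\beta$. On this event, (5.5) holds for the counted trials, in each of which $r_tz_t\le0$. If there were $T$ such trials, we would obtain

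$$T/U\le4\varepsilon T/c+cT=3T/(4U),$$

which is impossible. ∎

### 6.2. Two-Layer Networks

Let the instances be vectors of $N$ integers of absolute value at most $R$. A *$b$-bit network of output weight $U$* is a function

$$F(\mathbf x)=\sum_ju_j\,\sigma_j(\mathbf w_j\cdot\mathbf x),\qquad\sum_j|u_j|\le U,$$

where each $\sigma_j:\mathbf R\to[-1,1]$ is nondecreasing and the entries of $\mathbf w_j$ are integers in $[-2^{b-1},2^{b-1})$. The width is arbitrary. The activations may include biases and are unknown to the learner.

THEOREM 6.2. *Fix $b$ and $\delta>0$, and let $R=N^{O(1)}$. For either loss function, CEG satisfies (1.1) against all $b$-bit networks of output weight $U$, with probability at least $1-4\ell\beta$ and with horizon*

$$T=N\,(U\alpha^{-1}\log N)^{O(1)} .$$

*The time per trial is $2^{\delta N}(U\alpha^{-1}\log(2/\beta))^{O(1)}$. If $U/\alpha=(\log N)^{O(1)}$, one may instead have $T=N^{1+o(1)}$ and time $2^{O(N/\log\log\log N)}(\log(2/\beta))^{O(1)}$.*

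*Proof.* Let $P$ be the least power of two with $P/4\ge2^{b-1}NR+2$. For an integer $\theta\in[-P/4,P/4)$, let $h_{\mathbf w,\theta}(\mathbf x)$ be $1$ if $\mathbf w\cdot\mathbf x\ge\theta$, and $-1$ otherwise. These threshold units include both constants.

A number in $[-1,1]$ is the mean of its $\pm1$-valued comparison with a uniform threshold from $[-1,1]$. Since $\sigma_j$ is nondecreasing, $\sigma_j(\mathbf w_j\cdot\mathbf x)$ is therefore a convex combination of threshold units. It suffices to place these units in a harmonic expansion.

Consider the function on $\mathbf Z/P\mathbf Z$ that equals $1$ on $[0,P/2)$ and $-1$ on $[-P/2,0)$. Summing a geometric series shows that its Fourier coefficients satisfy $d_0=0$ and $|d_j|\le1/\min\{j,P-j\}$. Thus $\Gamma=\sum_j|d_j|=O(\log N)$. As $|\mathbf w\cdot\mathbf x-\theta|<P/2$,

$$h_{\mathbf w,\theta}(\mathbf x)=\sum_jd_j\,e^{2\pi\mathrm i\,j(\mathbf w\cdot\mathbf x-\theta)/P}.$$

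Let $s$ list the two's complement bits of $\mathbf w$ and $\theta$. Then $\mathbf w\cdot\mathbf x-\theta=s\cdot X(\mathbf x)$, where the entries of $X(\mathbf x)$ have the form $\pm2^ex_i$ or $\pm2^e$. Draw $j$ with probability $|d_j|/\Gamma$, and put

$$v=\bigl(jX(\mathbf x)/P,\ \arg(d_j)/2\pi\bigr).$$

This defines a harmonic expansion with $n=bN+O(\log N)$ and $B_{(s,1)}=h_{\mathbf w,\theta}/\Gamma$. Every network in the theorem has coefficient norm at most $\Gamma U$ in it. Apply Corollary 5.5. ∎

In the same expansion, a majority vote or an intersection of $p$ threshold units has margin 1 with coefficient norm $O(p\log N)$. For the intersection, use $\sum_jh_j-(p-1)$. Theorem 6.1 then gives a mistake bound of $N(p\log N)^{O(1)}$, with time $2^{\delta N}(p\log(2/\beta))^{O(1)}$ per trial.

### 6.3. Expected Instantaneous Loss

Suppose that the examples are drawn independently from an arbitrary distribution, with outcomes in $[-1,1]$. We use the conversion in Kivinen and Warmuth (1997, Section 8). Choose $t$ uniformly from $\{1,\dots,T\}$, run CEG on $t-1$ examples, and use its prediction step as a randomized hypothesis.

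Apply Corollary 5.5 with $\ell=T$ and $\beta=\alpha/(16T)$. The loss per trial is at most 4, so failures contribute at most $\alpha$. The expected loss of the hypothesis is thus within $3\alpha$ of that of the best comparison vector.

For the absolute loss and outcomes $\pm1$, predicting a random sign with mean $\hat y$ errs with probability $|y-\hat y|/2$. Hence, for fixed accuracy and every $\delta>0$, parities are agnostically learnable under every distribution from $O(N)$ examples in time $O(2^{\delta N})$.

## 7. CONCLUSIONS

For harmonic expansions and fixed accuracy, one can learn in a number of trials logarithmic in the number of basis functions, in time that is an arbitrarily small power of that number. No assumption about the trial sequence is needed. The proof combines an energy bound on the transform of the weights with a cellwise maximum of reference measures. Elimination enters only through Lemma 4.1, so a faster weak learner could be substituted directly.

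Two questions remain. For $U=1$ and $\ell\ge n$, optimizing $\alpha$ gives an additional loss of $O(\ell^{1-\vartheta}n^{\vartheta})$, where $\vartheta>0$ decreases with $\delta$. The exponent for EG$^\pm$ is $\vartheta=\frac12$, and we do not know whether it is compatible with an exponential saving in time. Also, our bounds do not improve on EG$^\pm$ for monomials of a fixed degree, where the number of basis functions is only polynomial in $N$.

## APPENDIX

*Proof of Lemma 3.1.* Note that $k\le4n\le T/\Lambda\le2n/\varepsilon^2$.

(i) We have $Z_0\ge e^k$, and

$$\sum_{i\le k}\binom Ti\Lambda^{-i}\le\Bigl(\frac T{k\Lambda}\Bigr)^k\sum_{i\le k}\frac{k^i}{i!}\le Z_0 .$$

(ii) The definition of $k$ gives $\Lambda^{k-3}\ge2^{(a+6)n}$, so the left-hand side is at most $8^{-n}\Lambda^{-3}$. From $\omega^2\ge2^{-n}/4$ and $n^2\le4^n$ we obtain $\zeta\ge8^{-n}\varepsilon^4/(1024\Lambda^2)$. The claim follows because $\varepsilon^4\Lambda\ge2^{124}$.

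(iii) We have

$$\ln Z_0\le k\ln\frac{2en}{k\varepsilon^2}\le2n+8n\ln(1/\varepsilon), \tag{A.1}$$

since $x\ln(2en/x)\le2n$ for all $x>0$. Therefore

$$2+\ln(\sqrt Z/\omega)\le2+2\ln2+\tfrac{17}{16}n+4n\ln(1/\varepsilon)\le4n/\varepsilon .$$

Multiply by $\Lambda$ and use $n\Lambda\le\varepsilon^2T$.

(iv) Since $n/k\le4^a\log(1/\varepsilon)$, the first inequality of (A.1) gives

$$\ln Z_0=O(ka\log(1/\varepsilon))=O(an/4^a+\log T).$$

Also $\ln(1/\zeta)=O(n/4^a+\log T)$. Multiply by $2^a$ and use $a/2^a=O(1/a)$. ∎
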